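# Logarithmic Regret and Near-Optimal Violation for Strongly Concave Task Assignment With Bursty Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*—Li, Venkatesha Prasad, and Iosifidis recently proposed an online policy for sharing inference tasks among edge nodes under energy-fairness constraints. Over $T$ slots it has regret $\mathcal O(T^{5/8})$ and violation $\mathcal O(T^{3/4})$, against assignments that are fair in every slot. This article improves both rates and enlarges the benchmark. We assume Lipschitz, strongly concave utilities, as in their model when loads and accuracies are bounded away from zero, and Lipschitz convex constraints. The benchmark may exceed each constraint by a total of $B$ on any interval of slots. For fixed dimension and known $T$ and $B$, we give a deterministic policy with regret $\mathcal O(\log T)$ and violation $\widetilde{\mathcal O}(1+B+\sqrt B\,T^{1/4})$. With a regret budget $\rho\gtrsim\log T$, the last term becomes $\min\{\sqrt B\,T^{1/4},B\sqrt{T/\rho}\}$. A lower bound for all randomized policies shows that this trade-off is optimal for the problem class, up to logarithmic factors. The policy solves a convex program in each slot.**

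***Index Terms*—Cooperative inferences, long-term constraints, lower bounds, online learning, strong concavity.**

## NOMENCLATURE

| Symbol | Meaning |
|---|---|
| $\mathcal X,\ d,\ D$ | Assignment set, ambient dimension, and diameter. |
| $f_t,\ g_t^n$ | Utility and $n$th of $m$ constraints in slot $t$. |
| $B,\ \rho$ | Burst allowance and regret budget. |
| $\ell$ | The factor $\log(3mT)$. |
| $\Lambda$ | Credit of the current epoch. |
| $q_t^n(x)$ | Backlog that the fixed assignment $x$ would have. |
| $J,\ \Vert\cdot\Vert_x$ | Barrier and its local norm at $x$. |

## I. INTRODUCTION

Edge devices can run inferences faster and more accurately by passing tasks to their neighbors. Such cooperation lasts only if no device pays much more energy than the others. A controller must therefore learn a good assignment and keep the energy accounts balanced, without knowing future loads or channels.

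### A. Background and Motivation

Li, Venkatesha Prasad, and Iosifidis [1] cast this task as constrained online convex optimization (COCO). Their main result, Lemma 1, gives regret $\mathcal O(T^{5/8})$ and violation $\mathcal O(T^{3/4})$. A tuning parameter moves the regret exponent toward $1/2$ and the violation exponent toward $1$.

Two features of the problem suggest that more is possible. First, the utility in [1] is logarithmic, and their policy discards its curvature by linearizing it. Second, their benchmark must be fair in each slot separately. One traffic spike can disqualify an assignment that repays the imbalance a few slots later.

Curvature is known to give logarithmic regret and violation against that slot-by-slot benchmark [5], [6]. We ask what remains achievable when the benchmark may run a bounded energy debt.

### B. Methodology and Contributions

We let the benchmark accumulate an excess of at most $B$ on every interval. Our policy works in epochs. An epoch ends only once the policy has provably outperformed every benchmark, and this gain pays for a more cautious next epoch. For strongly concave utilities and Lipschitz data, the contributions are as follows.

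1) We obtain regret $\mathcal O(\log T)$, independently of $B$ and of the dimension. In fixed dimension, the violation on every interval is $\widetilde{\mathcal O}(1+B+\sqrt B\,T^{1/4})$ (Theorem 1).

2) We prove a matching lower bound (Theorem 2). Already in one dimension, a constant allowance forces violation $\Omega(T^{1/4})$ on every policy with regret $\mathcal O(\sqrt T)$.

3) We determine the whole regret–violation trade-off in fixed dimension, up to logarithms. Raising the regret budget from $\log T$ to $B\sqrt T$ brings no polynomial gain. Beyond that point the violation falls as $B\sqrt{T/\rho}$, until it reaches $1+B$.

*1) Article Organization:* Section II reviews earlier work. Sections III and IV set up the model and the benchmark. Section V gives the policy and its guarantees, Section VI gives the lower bound, and Section VII concludes. All proofs are in the Appendix.

## II. RELATED WORK

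### A. Slot-by-Slot Benchmarks

The analysis in [1] adapts that of [2]. Sinha and Vaze [3] obtain $\mathcal O(\sqrt T)$ regret and $\mathcal O(\sqrt T\log T)$ violation. Under strong curvature they obtain $\mathcal O(\log T)$ and $\mathcal O(\sqrt{T\log T})$. Smaller violation is possible with larger regret [4], or in the plane [7].

The closest results are those of Sarkar and Sinha [5], who make both metrics $\mathcal O(\log T)$ under strong curvature, and of Sarkar and Chakrabartty [6], who reduce the dimension factor to $d\log(1+d)$.

These guarantees need an assignment that is feasible in every slot, which is our case $B=0$. There, our regret bound removes the dimension factor of [6], while our violation bound $\mathcal O(d\log^2T)$ is weaker in $T$. Our main results concern $B>0$, where those guarantees do not apply.

### B. Relaxed Benchmarks

If the benchmark is feasible only over the whole horizon, the two metrics cannot both be sublinear [8]. Liakopoulos et al. [9] require feasibility on every window of $W$ slots. They obtain regret $\mathcal O(\sqrt T+WT/V)$ and violation $\mathcal O(\sqrt{VT})$, for a parameter $V$. Windows also appear in [10], and in [3] for problems without a utility. Stochastic constraints are treated in [11].

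For windows, one can hold each decision for $W$ slots and apply [6], which makes both metrics $\mathcal O(W\log T)$ in fixed dimension. That regret grows with $W$, and the reduction fails for bursts, whose repayment has no deadline. To our knowledge, neither logarithmic regret against the burst benchmark nor the rate $\sqrt B\,T^{1/4}$ has been established before.

### C. Tools

Our allowance is the burstiness measure of Cruz [12], and the quadratic utility surrogates come from [13]. The exponential backlog potential, and the observation that violation forces negative regret, come from [3]. Accumulated gains also serve as credit in [6].

Barriers were used as online regularizers in [14]. Our barrier is the value of a D-optimal design [15], a relative of the barriers in [16], [17], and we charge cuts to it in the manner of Vaidya [16]. Our hard instance builds on the save-then-spend example of [8].

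## III. SYSTEM MODEL

### A. Notation

Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $[z]_+=\max\{z,0\}$. We write $g_{s:t}=\sum_{\tau=s}^tg_\tau$ and $\ell=\log(3mT)$. Thus $\sum_{j\le T}1/j\le\ell$. The symbols $\widetilde{\mathcal O}$ and $\widetilde\Theta$ hide powers of $\ell$.

### B. Network and Node Model

In [1], the variable $x_{ij}$ is the share of node $i$'s tasks sent to node $j$. The shares lie in a product of simplices. Any rejected share is determined by the others, so we eliminate it. The utility is

$$f_t(x)=\gamma_1\sum_{i,j}\alpha_{ijt}\beta_{it}\log(1+x_{ij})-(\text{linear delay and energy costs}),$$

where $\alpha_{ijt}$ is an accuracy and $\beta_{it}$ is a load. Each constraint is affine and limits the energy difference of two neighbors.

The Hessian of $f_t$ is diagonal, with entries at most $-\gamma_1\alpha_{ijt}\beta_{it}/4$. In Case 1 of the experiments in [1], loads are at least $2$ and accuracies at least $0.18$. The curvature there is at least $0.09\gamma_1$.

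### C. Assumptions

We work with the following more general class.

*Assumption 1:* The set $\mathcal X\subset\mathbb R^d$ is convex and compact, with diameter $D>0$. At each $x\in\mathcal X$, the utility $f_t$ has a supergradient $c$ with $\|c\|\le L$ and

$$f_t(y)\le f_t(x)+c^\top(y-x)-\tfrac\mu2\|y-x\|^2\qquad\forall y\in\mathcal X .$$

Each $g^n_t$, $n=1,\dots,m$, is convex and has a subgradient of norm at most $K$ at each point of $\mathcal X$.

We measure assignments in units of $L/\mu$, utilities in units of $L^2/\mu$, and constraints in units of $KL/\mu$. Then $L=\mu=K=1$, which we assume unless stated otherwise. Adding the curvature inequalities at two points shows that $D\le2$.

## IV. PROBLEM STATEMENT AND BENCHMARK

In slot $t$ the controller applies $x_t\in\mathcal X$. It then observes a supergradient $c_t$ of $f_t$ at $x_t$, together with the values and subgradients of the constraints there. The functions may be chosen adaptively. The benchmark set is

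$$\mathcal X_T(B)=\{x\in\mathcal X:\ g^n_{s:t}(x)\le B\ \text{ for all } n \text{ and all } 1\le s\le t\le T\}.$$

The set $\mathcal X_T(0)$ is the benchmark set of [1]. The controller chooses $B$, and we assume $\mathcal X_T(B)\neq\emptyset$. No Slater condition is needed. The metrics are

$$\mathcal R_T=\sup_{x\in\mathcal X_T(B)}\sum_{t=1}^T\big(f_t(x)-f_t(x_t)\big),\qquad \widehat{\mathcal V}_T=\max_{n,\ s\le t}\Big[\sum_{\tau=s}^tg_\tau^n(x_\tau)\Big]_+ .$$

The violation used in [1] is $\mathcal V_T=\|[\sum_t\boldsymbol g_t(x_t)]_+\|$, which is at most $\sqrt m\,\widehat{\mathcal V}_T$. We prove the upper bound for $\widehat{\mathcal V}_T$, and the lower bound for $\mathcal V_T$ with $m=1$.

## V. CREDIT-BASED ASSIGNMENT POLICY

We take $B\ge D/T$. A smaller allowance can be rounded up, since this only enlarges the benchmark set.

### A. Learning Algorithm

Let $\hat g_t^n$ be the affine tangent of $g_t^n$ at $x_t$, and let

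$$\hat f_t(x)=c_t^\top(x-x_t)-\tfrac12\|x-x_t\|^2 .$$

On $\mathcal X$ we have $\hat g_t^n\le g_t^n$ and $f_t(x)-f_t(x_t)\le\hat f_t(x)$. For an epoch that starts in slot $t_0$, define

$$F_t=\sum_{\tau=t_0}^t\hat f_\tau,\qquad q_t^n(x)=\max\Big\{0,\ \max_{t_0\le s\le t}\hat g^n_{s:t}(x)\Big\},$$

with $F_{t_0-1}=q^n_{t_0-1}=0$. Each $q_t^n$ is convex on $\mathbb R^d$, and

$$q_t^n=[q_{t-1}^n+\hat g_t^n]_+\ \ge\ q_{t-1}^n+\hat g_t^n. \tag{1}$$

*The barrier.* Fix $x^\circ\in\mathcal X$. The policy keeps a list $\mathcal A$ of strict affine inequalities $\delta_i(x)>0$, which define an open polytope $P$. The list always contains the $2d$ sides of the box $\|x-x^\circ\|_\infty<2D$. Every other entry has the form $2B-\hat g^n_{s:t}(x)>0$. For $x\in P$, put

$$v_i(x)=\frac{\nabla\delta_i}{\delta_i(x)},\qquad M(x,w)=\sum_iw_i\,v_i(x)v_i(x)^\top,$$

$$J(x)=\max_{w\ge0}\Big\{\log\det\big(9D^2M(x,w)\big)+d-\sum_iw_i\Big\}. \tag{2}$$

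All maximizers give the same matrix $H(x)=M(x,w)$. We set $\|h\|_x^2=h^\top H(x)h$ and $\|a\|_{x,*}^2=a^\top H(x)^{-1}a$. We write $P_t$ and $J_t$ for the polytope and barrier after slot $t$, and we put $\kappa=1/(4d\ell)$.

*The two modes.* Each epoch has a credit $\Lambda$. It is *priced* if $\Lambda<\Lambda^\star:=B\sqrt{dT}/\ell$, and *lazy* otherwise.

A priced epoch uses $\nu=\sqrt{\Lambda\ell}+4B\sqrt{d\ell}$ and

$$Y^n_t=Y^n_{t-1}e^{g_t^n(x_t)/\nu}+\frac1{mT},\qquad \Psi_t(x)=\log\Big(1+\sum_nY_t^ne^{-q_t^n(x)/\nu}\Big). \tag{3}$$

Thus $\Psi_t(x)$ compares the backlog of the policy with the backlog that $x$ would have had. A burst that affects both equally leaves the price essentially unchanged. A lazy epoch has no prices and sets $\Psi_t\equiv0$. In both modes the objective is

$$U_t(x)=F_t(x)/\Lambda+\Psi_t(x)-\kappa J_t(x).$$

**Algorithm 1** Credit-Based Task Assignment

1. **Initialize:** set $\Lambda=\rho$ and open an epoch. Opening an epoch resets $\mathcal A$ to the box, resets $F$, $q^n$ and the counter $N$ to zero, and sets $Y^n=1/(mT)$.
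2. **For** $t=1,\dots,T$:
   - Apply any $x_t\in\arg\max_{x\in\mathcal X\cap P_{t-1}}U_{t-1}(x)$. Observe the feedback, and update $F_t$ and $q_t^n$.
   - *Priced epoch:* add $\hat g^n_{s:t}<2B$ to $\mathcal A$ for all $n$ and $t_0\le s\le t$, and update $Y^n_t$. Close the epoch if $\max_n\log Y^n_t\ge11$.
   - *Lazy epoch:* look for a function $a=\hat g^n_{s:t}$, with $t_0\le s\le t$, such that
   $$a(x_t)\ge0\quad\text{and}\quad a(x_t)+\|\nabla a\|_{x_t,*}\ge8B, \tag{4}$$
   where the norm is that of $J_{t-1}$. If there is one, make a *cut*: add one such inequality $a<2B$ to $\mathcal A$ and increase $N$ by one. Close the epoch if $N\ge520\,d\ell$.
   - If the epoch has closed, double $\Lambda$ and open a new epoch in slot $t+1$.

The violation bound of a priced epoch grows like $\sqrt\Lambda$, while that of a lazy epoch falls like $B\sqrt{T/\Lambda}$. The two meet near $\Lambda^\star$, which is the source of the rate $\sqrt B\,T^{1/4}$.

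### B. Performance Analysis and Implementation Aspects

**Theorem 1.** *Let Assumption 1 hold with $L=\mu=K=1$. Let $B\ge D/T$, $\rho\ge\ell$, and $\mathcal X_T(B)\ne\emptyset$. For a universal constant $C$, Algorithm 1 ensures $\mathcal R_T\le5\rho$ and*

$$\widehat{\mathcal V}_T\le C\Big(\min\Big\{\ell\sqrt B\,(dT)^{1/4},\ B\sqrt{d\ell T/\rho}\Big\}+d\ell^{5/2}B+d\ell^2D\Big).$$

In the original units, the choice $\rho=\ell$ gives

$$\mathcal R_T\le\frac{5L^2}{\mu}\,\ell,\qquad\widehat{\mathcal V}_T=\mathcal O\Big(\ell\sqrt{BKL/\mu}\,(dT)^{1/4}+d\ell^{5/2}B+d\ell^2KD\Big).$$

Hence, for fixed $d$ and $m$, both rates of [1] improve even when the allowance is as large as $T^{b}$, for any $b<3/4$. We record three special cases.

1) *The benchmark of [1].* Take $B=D/T$ and $\rho=\ell$. Then $\mathcal R_T\le5\ell$ and $\widehat{\mathcal V}_T=\mathcal O(d\ell^2D)$. (If $\ell>T^2$, use the trivial bound $\widehat{\mathcal V}_T\le T(B+D)$.)

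2) *Windows.* If $g^n_t\le1$, an assignment that is feasible on every window of $W$ slots lies in $\mathcal X_T(W)$. To see this, split any interval into full windows and a remainder. In fixed dimension, the regret is then $\mathcal O(\ell)$ for every $W$, and the violation is $\widetilde{\mathcal O}(W+\sqrt W\,T^{1/4})$.

3) *No curvature.* If the utilities are only concave, subtract $\frac\mu2\|x-x^\circ\|^2$ from each, with $\mu=L/(D\sqrt T)$ in the original units. This at most doubles $L$ and adds at most $\mu D^2T/2$ to the regret. Case 1 then gives regret $\mathcal O(LD\ell\sqrt T)$ and violation $\mathcal O(d\ell^2KD)$ against $\mathcal X_T(0)$. So the rates of [1] also improve without the curvature assumption.

The term $\Psi_t$ need not be concave, but the barrier compensates for this.

**Proposition 1.** *In a priced epoch, $\Psi_t-\kappa J_t$ is concave on $P_t$. Hence every update in Algorithm 1 maximizes a concave function over a convex set.*

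The policy is heavier than the closed-form updates of [1]. It stores the feedback of the current epoch. The list $\mathcal A$ has $\mathcal O(d+mT^2)$ entries in priced epochs and $\mathcal O(d\ell)$ entries in lazy ones. Our analysis assumes exact maximizers and known values of $T$, $D$, $L$, $\mu$, and $K$.

## VI. PERFORMANCE LIMITS

We now compare Theorem 1 with the best possible policy. The hard instances use the cube $\mathcal X=[-\frac1{2\sqrt d},\frac1{2\sqrt d}]^d$, which is a rescaled product of $d$ two-option simplices. Call a sequence *admissible* if $m=1$, Assumption 1 holds with $L=\mu=K=1$, and $\mathcal X_T(B)\neq\emptyset$. Put

$$\Gamma=\min\Big\{\sqrt B\,(dT)^{1/4},\ B\sqrt{dT/\rho}\Big\}.$$

**Theorem 2.** *Let $T\ge d$, $B\ge0$, and $\rho\ge1$. Consider any randomized policy on the cube, even one that observes the entire functions after each slot. Suppose that $\mathbb E\mathcal R_T\le\rho$ on every admissible sequence. Then:*

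*(a) some admissible sequence has $\mathbb E\mathcal V_T\ge B+\sqrt d/2$;*

*(b) if $\Gamma\ge100\,d(B+1)$, some admissible sequence has $\mathbb E\mathcal V_T\ge\Gamma/20000$.*

Under the condition of part (b), the two theorems agree in all of $d$, $B$, $T$, and $\rho$, up to logarithms. Otherwise, part (a) matches Theorem 1 up to logarithms and a factor $\mathcal O(d)$. For fixed $d$ and every $\rho\ge\ell$, the least worst-case violation at regret $5\rho$ is therefore

$$\widetilde\Theta\Big(1+B+\min\big\{\sqrt B\,T^{1/4},\ B\sqrt{T/\rho}\big\}\Big).$$

At logarithmic regret this gives three regimes.

| Allowance | Optimal violation, up to logarithms |
|---|---|
| $B\le T^{-1/2}$ | $1$ |
| $T^{-1/2}\le B\le T^{1/2}$ | $\sqrt B\,T^{1/4}$ |
| $B\ge T^{1/2}$ | $B$ |

The lower bound concerns the class in Assumption 1. We do not claim it for the particular utility and energy formulas of [1].

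## VII. CONCLUSION

With strongly concave utilities, a controller can keep logarithmic regret against assignments that carry a bounded energy debt. In fixed dimension, we have determined the resulting violation up to logarithms, for every allowance and every regret budget of at least logarithmic order. The exact logarithmic factors and the dimension dependence of the additive terms remain open. So does attaining these rates with closed-form updates.

## APPENDIX

Throughout, $\varphi(r)=r^2/(1+r)$, and $J'(x;h)$ denotes the directional derivative. Note that $\min\{1,r\}^2\le2\varphi(r)$.

### A. Properties of the Barrier

**Lemma 1.** *Let $x,y\in P$, $h=y-x$, and $r=\|h\|_x$.*

*(a) Adding inequalities to $\mathcal A$ does not decrease $J$. On $\mathcal X\cap P$, the barrier is nonnegative and tends to infinity at the boundary of $P$. Every $x^\star\in\mathcal X_T(B)$ lies in $P$, and $\kappa J(x^\star)\le1$.*

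*(b) If $\|z\|_x\le1$, then $x+z$ lies in the closure of $P$. Moreover, $J$ is convex and*
$$J(y)\ge J(x)+J'(x;h)+\varphi(r).$$

*(c) Let $a$ be affine with $a(x)+\frac14\|\nabla a\|_{x,*}\ge2B$. Let $J^+$ be the barrier after adding $a<2B$. If $a(y)<2B$, then*
$$J^+(y)\ge J(x)+J'(x;h)+\tfrac1{20}.$$

*Proof.* The box makes $M(x,w)$ nonsingular for some $w$. The objective in (2) tends to $-\infty$ as $\sum_iw_i\to\infty$, so a maximizer exists. Optimizing over the scale of $w$ shows that every maximizer has $\sum_iw_i=d$. Strict concavity of $\log\det$ then makes $H=H(x)$ unique. The first-order conditions are

$$v_i(x)^\top H^{-1}v_i(x)\le1,\quad\text{with equality if }w_i>0. \tag{5}$$

(a) A new inequality may be given weight zero, which proves monotonicity.

On $\mathcal X$, the box slacks lie in $[D,3D]$. Unit weights on one side per coordinate give $9D^2M\succeq I$, and hence $J\ge0$. A further unit weight on inequality $i$ gives $J\ge\log(1+9D^2\|v_i\|^2)-1$. This diverges at the corresponding face.

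At $x^\star$, each added inequality has slack at least $B\ge D/T$ and gradient norm at most $T$. Thus $9D^2\|v_i(x^\star)\|^2\le9T^4$ for all $i$. The arithmetic–geometric mean inequality for the eigenvalues gives $J(x^\star)\le d\log(9T^4)\le4d\ell$.

(b) By (5), $|v_i(x)^\top z|\le\|z\|_x$ for all $i$. This gives the first claim.

Fix a maximizer $w$ at $x$, and put $z_i=v_i(x)^\top h$. Then

$$v_i(y)=\frac{v_i(x)}{1+z_i},\qquad|z_i|\le r,\qquad\sum_iw_iz_i^2=r^2 .$$

By the Cauchy–Binet formula, the function $u\mapsto\log\det\sum_iw_ie^{u_i}v_i(x)v_i(x)^\top$ is a log-sum-exp of affine functions, so it is convex. By (5), its gradient at $0$ is $w$. We also have $z-\log(1+z)\ge z^2/(2+2|z|)$ for $z>-1$. With $\xi_w=-2\sum_iw_iv_i(x)$, these facts give

$$J(y)\ge\log\det\big(9D^2M(y,w)\big)\ge J(x)-2\sum_iw_i\log(1+z_i)\ge J(x)+\xi_w^\top h+\varphi(r). \tag{6}$$

So $J$ has an affine support at every point, and it is convex.

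Finally, $e^{J(x)}$ is the maximum of the smooth function $\det(9D^2M(x,w))$ over the compact set $\{w\ge0:\sum_iw_i=d\}$. Danskin's theorem [18] states that the directional derivative of such a maximum is the largest directional derivative among the maximizers. Hence some maximizer $w$ has $\xi_w^\top h=J'(x;h)$. We use this $w$ in (6).

(c) If $r\ge1/4$, apply (a), (b), and $\varphi(1/4)=1/20$.

Now let $r<1/4$ and $A=\|\nabla a\|_{x,*}$. The new slack satisfies

$$0<2B-a(y)\le2B-a(x)+A/4\le A/2 .$$

Take the weights $w$ chosen in (b), and give the new inequality weight one. Since $M(y,w)\preceq\frac{16}9H$,

$$\frac{\nabla a^\top M(y,w)^{-1}\nabla a}{(2B-a(y))^2}\ge\frac94 .$$

The matrix determinant lemma gives $J^+(y)\ge\log\det(9D^2M(y,w))+\log\frac{13}4-1$. Now apply (6) and $\log\frac{13}4-1>\frac1{20}$. ∎

Part (a) also shows that the maximizers in Algorithm 1 exist.

### B. Proof of Proposition 1

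In a priced epoch, $0\le q_t^n\le2B$ on the closure of $P_t$. Fix $x\in P_t$, and let $p^n$ be a subgradient of $q_t^n$ at $x$. If $\|z\|_x\le1$, Lemma 1(b) gives

$$(p^n)^\top z\le q_t^n(x+z)-q_t^n(x)\le2B.$$

Hence $|(p^n)^\top h|\le2B\|h\|_x$ for every $h$.

Let $y=x+h\in P_t$ with $r=\|h\|_x\le1$. Substituting $q_t^n(y)\ge q_t^n(x)+(p^n)^\top h$ in (3) gives

$$\Psi_t(y)\le\Psi_t(x)+\log\mathbb E\,e^{\zeta}.$$

Here $\zeta$ takes the values $0$ and $-(p^n)^\top h/\nu$. Their probabilities are proportional to $1$ and $Y_t^ne^{-q_t^n(x)/\nu}$, and do not depend on $h$. Since $|\zeta|\le2Br/\nu$ and $\nu^2\ge4B^2/\kappa$, Hoeffding's lemma yields

$$\log\mathbb E\,e^\zeta\le\mathbb E\zeta+2B^2r^2/\nu^2\le\mathbb E\zeta+\kappa\varphi(r).$$

The term $\mathbb E\zeta$ is linear in $h$. Together with (6), this shows that the continuous function $\Psi_t-\kappa J_t$ has, near every point, an affine majorant that touches it at that point.

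Such a function is concave. Otherwise it falls below a chord on some segment. Consider the last point of the segment that minimizes the function minus the chord. This point is interior, so the local majorant of the difference has slope zero there. The difference is then constant nearby, which contradicts the choice of the point. ∎

### C. Proof of Theorem 1

Fix $x^\star\in\mathcal X_T(B)$. In every slot,

$$g_t^n(x_t)\le g_t^n(x^\star)+D\le B+D. \tag{7}$$

Consider an epoch with credit $\Lambda\ge\ell$. Write $j=t-t_0+1$, and let $U_t^{\max}$ be the maximum of $U_t$ on $\mathcal X\cap P_t$. Steps 1 and 2 prove, for the two modes, that

$$F_t(x^\star)\le5\Lambda\ \text{ in every slot},\qquad F_t(x^\star)\le-5\Lambda\ \text{ if the epoch closes in slot }t. \tag{8}$$

They also bound the violation within the epoch.

*Step 1: priced epochs.* Let $y\in\mathcal X\cap P_t$ and $h=y-x_t$. By (1),

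$$g_t^n(x_t)-q_t^n(y)\le-q_{t-1}^n(y)+\hat g_t^n(x_t)-\hat g_t^n(y)\le-q_{t-1}^n(y)+\|h\|.$$

Since $q_t^n\ge0$ and $\Psi_{t-1}\ge0$, (3) gives $e^{\Psi_t(y)}\le(e^{\|h\|/\nu}+1/T)\,e^{\Psi_{t-1}(y)}$. Therefore

$$\Psi_t(y)\le\Psi_{t-1}(y)+\|h\|/\nu+1/T .$$

By Proposition 1, $U_{t-1}$ is $(j-1)/\Lambda$-strongly concave. As $x_t$ maximizes it,

$$U_{t-1}(y)\le U_{t-1}^{\max}-\frac{j-1}{2\Lambda}\|h\|^2 .$$

Also, $J_t\ge J_{t-1}$ and $\hat f_t(y)\le\|h\|-\|h\|^2/2$. Adding these bounds gives

$$U_t(y)-U_{t-1}^{\max}\le\Big(\frac1\Lambda+\frac1\nu\Big)\|h\|-\frac{j\|h\|^2}{2\Lambda}+\frac1T\le\frac1j\Big(\frac1\Lambda+\frac\Lambda{\nu^2}\Big)+\frac1T\le\frac2{j\ell}+\frac1T .$$

Initially, $U_{t_0-1}^{\max}\le\log(1+1/T)\le1$. Summing over the slots gives $U_t^{\max}\le4$. By Lemma 1(a),

$$F_t(x^\star)/\Lambda+\Psi_t(x^\star)\le5 .$$

We always have $\Psi_t\ge0$. At closing, $q_t^n(x^\star)\le B\le\nu$ gives $\Psi_t(x^\star)\ge11-1=10$. This proves (8).

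Now let $[s,t]$ lie in the epoch and exclude its closing slot. By (3),

$$e^{11}>Y_t^n\ge\frac1{mT}\exp\Big(\frac1\nu\sum_{\tau=s}^tg_\tau^n(x_\tau)\Big).$$

Using (7) for the closing slot, the violation on any interval of a priced epoch is at most

$$12\ell\nu+B+D=12\ell\sqrt{\Lambda\ell}+48B\ell\sqrt{d\ell}+B+D. \tag{9}$$

*Step 2: lazy epochs.* Let $y\in\mathcal X\cap P_t$ and $h=y-x_t$. Optimality of $x_t$ gives

$$\nabla F_{t-1}(x_t)^\top h/\Lambda\le\kappa J_{t-1}'(x_t;h).$$

The function $F_{t-1}$ is quadratic, with Hessian $-(j-1)I$. Since $\|h\|-j\|h\|^2/2\le1/(2j)$, we obtain

$$U_t(y)\le U_{t-1}^{\max}+\frac1{2\Lambda j}-\kappa\big[J_t(y)-J_{t-1}(x_t)-J_{t-1}'(x_t;h)\big]. \tag{10}$$

If there is no cut, the bracket is at least $\varphi(\|h\|_{x_t})$ by Lemma 1(b). If there is a cut, (4) implies $a(x_t)+\frac14\|\nabla a\|_{x_t,*}\ge2B$. The bracket is then at least $1/20$ by Lemma 1(c).

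Initially $U_{t_0-1}^{\max}\le0$. Summing (10) and using Lemma 1(a),

$$\frac{F_t(x^\star)}\Lambda\le\frac12+1-\frac N{80\,d\ell}.$$

The right side is at most $-5$ once $N\ge520\,d\ell$. This proves (8).

Next, suppose that slot $t$ has no cut, and put $r_t=\|x_{t+1}-x_t\|_{x_t}$. Then $U_t(x_{t+1})\ge U_t(x_t)=U_{t-1}^{\max}$. Taking $y=x_{t+1}$ in (10) gives $\kappa\varphi(r_t)\le1/(2\Lambda j)$, and hence

$$\min\{1,r_t\}\le2\sqrt{d\ell/(\Lambda j)}. \tag{11}$$

If $q_t^n(x_t)>0$, this value is attained by some $a=\hat g^n_{s:t}$, which must fail the second condition in (4). So $a(x_t)<8B$ and $\|\nabla a\|_{x_t,*}<8B$. Since $q_t^n\ge\max\{0,a\}$, we get

$$q_t^n(x_t)\le8B,\qquad q_t^n(x_t)-q_t^n(x_{t+1})\le8B\min\{1,r_t\}.$$

Both inequalities are trivial if $q_t^n(x_t)=0$. On a run $[s,t]$ of slots without cuts, (1) therefore gives

$$\begin{aligned}\sum_{\tau=s}^tg_\tau^n(x_\tau)&\le\sum_{\tau=s}^t\big(q_\tau^n(x_\tau)-q_{\tau-1}^n(x_\tau)\big)\\&\le q_t^n(x_t)+\sum_{\tau=s}^{t-1}\big(q_\tau^n(x_\tau)-q_\tau^n(x_{\tau+1})\big)\le8B+8B\sum_{\tau=s}^{t-1}\min\{1,r_\tau\}.\end{aligned}$$

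An epoch has at most $521\,d\ell$ cuts, and at most one more run than it has cuts. Apply (7) to the cut slots, and sum (11) using $\sum_{j\le T}j^{-1/2}\le2\sqrt T$. The violation on any interval of a lazy epoch is then at most

$$32B\sqrt{d\ell T/\Lambda}+521\,d\ell\,(9B+D)+8B. \tag{12}$$

*Step 3: summing over epochs.* Epoch $k=0,1,\dots$ has credit $2^k\rho$. If slot $T$ lies in epoch $k$, then (8) gives

$$\sum_{t=1}^T\big(f_t(x^\star)-f_t(x_t)\big)\le5\cdot2^k\rho-5\sum_{i<k}2^i\rho=5\rho .$$

Since $D\le2$, we have $\hat f_t\ge-4$ on $\mathcal X$. By (8), a closed epoch thus has $5\Lambda\le4T$. So there are at most $\log_2T+2\le2\ell$ epochs.

Split an arbitrary interval at the epoch boundaries, and add (9) and (12). Apart from their first terms, these bounds total $\mathcal O(d\ell^{5/2}B+d\ell^2D)$.

The first terms of (9) occur only if $\rho<\Lambda^\star$. They form a geometric series with sum

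$$\mathcal O\big(\ell\sqrt{\Lambda^\star\ell}\big)=\mathcal O\big(\ell\sqrt B\,(dT)^{1/4}\big).$$

The first terms of (12) form a geometric series with sum $\mathcal O\big(B\sqrt{d\ell T/\max\{\rho,\Lambda^\star\}}\big)$. Finally, $B\sqrt{d\ell T/\Lambda^\star}=\ell\sqrt B\,(dT)^{1/4}$. Both series are therefore within a constant factor of the minimum in the theorem. ∎

### D. Proof of Theorem 2

In each part we draw a random admissible sequence, independently of the policy. A lower bound on the average then holds for some fixed sequence. We write $x^{(i)}$ for coordinate $i$, and all signs $\varepsilon$ are independent and uniform.

(a) This is the standard random-sign argument; compare [3]. Take $f_t(x)=-\|x\|^2/2$ in every slot. For $t\le d$, let

$$g_t(x)=\frac1{2\sqrt d}-\varepsilon_tx^{(t)}+B\,\mathbf 1\{t=1\},$$

and let $g_t=0$ afterward. The point $\varepsilon/(2\sqrt d)$ lies in $\mathcal X_T(B)$. Since $x_t$ is independent of $\varepsilon_t$, we have $\mathbb E\sum_tg_t(x_t)=B+\sqrt d/2$.

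(b) *Parameters.* Put

$$k=\lfloor\Gamma/9\rfloor\ge\Gamma/18,\qquad M=\max\{4k^2,\lceil4096\rho\rceil\},\qquad\lambda=\frac M{4k}.$$

The hypothesis implies $B>0$ and $\Gamma\ge100\,dB$. The second term in $\Gamma$ then gives $\rho\le T/(10^4d)$. The first gives $\sqrt B\le(dT)^{1/4}/(100d)$, and so $k^2\le T/(10^4d)$. Hence $2dM\le T$, and

$$n:=\Big\lfloor\frac T{2dM}\Big\rfloor\ge\frac T{4dM}.$$

If $M=4k^2$, then $k\sqrt M=2k^2\le2B\sqrt{dT}$. Otherwise $\sqrt M\le65\sqrt\rho$, while $k\le\frac19B\sqrt{dT/\rho}$. In both cases,

$$k\sqrt M\le8B\sqrt{dT}. \tag{13}$$

*The instance.* We run $n$ cycles for each coordinate, one cycle at a time. A cycle for coordinate $i$ has two phases.

- The *noise phase* lasts $k^2$ slots. It has $f_t(x)=-\|x\|^2/2$ and $g_t(x)=a_tx^{(i)}$. The coefficient $a_t$ is a fresh random sign until the running sum of the coefficients in this phase first reaches $\pm2k$. It is zero afterward. Let $S$ be the final sum, so that $|S|\le2k$.
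- The *repayment phase* lasts $M$ slots. It has $g_t(x)=-(S/M)\,x^{(i)}$ and $f_t(x)=-\|x\|^2/2+\lambda g_t(x)$.

Each cycle takes at most $2M$ slots, so all cycles fit in the horizon. The remaining slots have $f_t(x)=-\|x\|^2/2$ and $g_t=0$. Since $\|x\|\le1/2$, $\lambda|S|/M\le1/2$, and $|S|/M\le1$, Assumption 1 holds.

*The benchmark.* Let $Z_i$ be the sum of the $n$ values of $S$ for coordinate $i$. Then

$$\sum_tf_t(x)=-\frac T2\|x\|^2-\lambda\sum_iZ_ix^{(i)}.$$

Choose $x^{\star(i)}=-u\operatorname{sign}(Z_i)$, where $u=\frac1{32}\sqrt{M/(dT)}$. This point lies in the cube. The constraints of a complete cycle sum to zero, so every prefix sum of $g_t(x^\star)$ has absolute value at most $2ku$. Every interval sum is thus at most $4ku$, which is at most $B$ by (13). Hence $x^\star\in\mathcal X_T(B)$.

By Kolmogorov's inequality, the walk reaches $\pm2k$ within $k^2$ steps with probability at most $1/4$. Since $\mathbb ES^2$ equals the expected number of nonzero steps, $\mathbb ES^2\ge3k^2/4$. As $|S|\le2k$, it follows that $\mathbb E|S|\ge3k/8$.

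The values of $S$ are independent and symmetric. Khintchine's inequality [19] states that $\mathbb E|\sum_j\varepsilon_jb_j|\ge\|b\|/\sqrt2$. Apply it conditionally on their absolute values, and use $\|b\|\ge\|b\|_1/\sqrt n$. This gives

$$\mathbb E|Z_i|\ge\sqrt{n/2}\;\mathbb E|S|\ge k\sqrt n/4 .$$

Consequently,

$$\mathbb E\sum_tf_t(x^\star)\ge\frac{\lambda udk\sqrt n}4-\frac{Tdu^2}2\ge\frac{u\sqrt{dMT}}{32}-\frac{Tdu^2}2=\frac M{2048}.$$

*The policy.* In a noise slot, $a_t$ has mean zero given the past and $x_t$. So $\mathbb Ef_t(x_t)\le0=\lambda\,\mathbb Eg_t(x_t)$. In every other slot, $f_t\le\lambda g_t$ pointwise. Therefore

$$\mathbb E\sum_tf_t(x_t)\le\lambda\,\mathbb E\sum_tg_t(x_t)\le\lambda\,\mathbb E\mathcal V_T .$$

The regret guarantee now gives

$$\frac M{4096}\ge\rho\ge\frac M{2048}-\lambda\,\mathbb E\mathcal V_T .$$

Hence $\mathbb E\mathcal V_T\ge M/(4096\lambda)=k/1024\ge\Gamma/20000$. ∎
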